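\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ed}{\mathcal E^{\mathrm{den}}}
\newcommand{\Eu}{\mathcal E^{\mathrm{unw}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hg}{\widehat g}
\newcommand{\hf}{\widehat f}
\newcommand{\hh}{\widehat h}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Sharp worst-case guarantees for denoising and unwrapping\\ modulo $1$ samples of a smooth function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

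\begin{abstract}
Let $f:[0,1]^d\to\R$ be H\"older continuous. We observe its values modulo $1$ on a grid, after an adversary has moved them around the unit circle by a root mean square distance of at most $\delta$. Cucuringu and Tyagi proved that their trust-region estimator has correlation at least $1-3\delta/2$ with the clean signal, up to a smoothness term. We find the exact worst case of this estimator. The correct leading term is $1-\delta^2/2$, for all $\delta<\sqrt2$, and no estimator does better.

We then determine what can be recovered in this noise model. For denoising, we compute the minimax uniform error exactly whenever it is below $1/4$. For both denoising and unwrapping, we obtain the minimax error up to constants in every $\ell_p$ norm and every dimension, and attain it with one minimum cut. For example, for $M$-Lipschitz functions on a fine enough grid and $\delta\le1$, the root mean square unwrapping error has order $\delta+M\delta^{1+2/d}$ if $d\ge2$. If $d=1$, it jumps from order $\delta$ to order $M\delta^2$ at the sharp threshold $M\delta^2=1-2/\pi$.
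\end{abstract}

\section{Introduction}
Some instruments record a real signal only through its remainder modulo a fixed period. If the signal is smooth, one can hope to remove noise from these remainders (\emph{denoising}) and to restore the lost integer parts (\emph{unwrapping}).

\paragraph{Self-reset converters and phase unwrapping.}
A self-reset analog-to-digital converter folds its input back into range instead of saturating \cite{BKR}. In radar interferometry and magnetic resonance imaging, the quantity of interest is a phase, seen modulo $2\pi$ \cite{BV,GJ}. Errors in such data can be correlated and concentrated in patches. This motivates a model that limits only the total energy of the noise.

\paragraph{The known guarantee.}
This model is the setting of the main theorem of Cucuringu and Tyagi \cite{CT}. They place the samples on the unit circle and solve a trust-region relaxation of a Laplacian regularized least-squares problem. At noise level $\delta$, their bound on the mean squared error is about $3\delta$, whereas the raw data have error at most $\delta^2$. Later improvements \cite{T,FT1,FT2} assume that the noise is Gaussian, or small at every sample. To our knowledge, no gain over the raw data and no sharp unwrapping bound have been proved in the original model.

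\paragraph{Overview of approach and contributions.}
\begin{enumerate}
\item We replace the bound of \cite{CT} by the best possible one, for the same estimator and under weaker hypotheses (Theorem \ref{thm:trs}). The error $3\delta$ becomes $\delta^2$, and the useful range grows from $\delta<2/3$ to $\delta<\sqrt2$. For $d\le3$, the estimator also attains the optimal uniform rate (Theorem \ref{thm:trsinf}).
\item We find the minimax uniform denoising error exactly, on every finite grid, whenever it is below $1/4$. An explicit kernel attains it (Theorem \ref{thm:exact}).
\item We find the minimax errors of denoising and of unwrapping in all $\ell_p$ norms, up to constants (Theorems \ref{thm:rates} and \ref{thm:line}). This includes noise strong enough to make some integer parts unrecoverable. The key point is that a region with wrong integer parts must be bordered by a layer of large errors, which the adversary has to pay for.
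\end{enumerate}

\paragraph{Outline of paper.}
Section \ref{sec:setup} gives the model. Section \ref{sec:trs} treats the trust-region estimator and Section \ref{sec:exact} the exact uniform error. Section \ref{sec:alg} presents the minimum cut algorithm, which is analyzed in Section \ref{sec:rates}. Sections \ref{sec:related} and \ref{sec:concl} discuss earlier work and open questions.

\section{Problem setup}\label{sec:setup}
Let $m\ge2$ and $n=m^d$, and let $x_1,\dots,x_n$ be the points of $\{0,\frac1{m-1},\dots,1\}^d$. For $\alpha\in(0,1]$ and $M>0$, let $\cH=\cH(M)$ consist of the functions $f:[0,1]^d\to\R$ with
\[
|f(x)-f(x')|\le M|x-x'|^\alpha\quad\text{for all }x,x',
\]
where $|\cdot|$ is the Euclidean norm. This class contains $x\mapsto M|x-x_i|^\alpha$. It is closed under negation, addition of constants, maxima and minima.

We observe $y\in[0,1)^n$. Put $f_i=f(x_i)$, $h_i=e^{2\pi\iota f_i}$ and $z_i=e^{2\pi\iota y_i}$, where $\iota^2=-1$.

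\paragraph{Notation.}
\emph{Norms and inner products of vectors of samples are normalized:}
\[
\|v\|_p=\Big(\frac1n\sum_i|v_i|^p\Big)^{1/p},\qquad \ip uv=\frac1n\re(u^*v),\qquad \nu(A)=\frac{|A|}n .
\]
The wrap-around distance is $d_w(t,t')=\dist(t-t',\Z)$. It satisfies $4d_w(t,t')\le|e^{2\pi\iota t}-e^{2\pi\iota t'}|\le2\pi d_w(t,t')$. The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, are positive and depend only on $d$ and $\alpha$. Counting grid points gives, for all $i$ and $R\ge0$,
\begin{equation}\label{eq:vol}
\nu\{j:|x_j-x_i|\le R\}\asymp\min\{1,R+1/m\}^d .
\end{equation}

\paragraph{Arbitrary bounded noise.}
The pair $(f,y)$ is \emph{admissible} if $f\in\cH$ and
\begin{equation}\label{eq:noise}
\|z-h\|_2\le\delta,\qquad\text{equivalently}\qquad \ip hz\ge\rho:=1-\delta^2/2 .
\end{equation}
This is the noise condition of \cite{CT}. The minimax errors of denoising and unwrapping are
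\[
\Ed_p=\inf_{\hf}\sup_{(f,y)}\big\|(d_w(\hf_i,f_i))_i\big\|_p,\qquad
\Eu_p=\inf_{\hf}\sup_{(f,y)}\min_{q\in\Z}\|\hf-f-q\|_p .
\]
The infima run over all maps $y\mapsto\hf\in\R^n$ and the suprema over admissible pairs. Clearly $\Ed_p\le\Eu_p$. We use three derived parameters,
\[
\tau=M(m-1)^{-\alpha},\qquad B=\delta^2M^{d/\alpha},\qquad S=\delta^2M^{1/\alpha}.
\]
Here $\tau$ bounds the change of $f$ between nearest neighbours. Since $f$ needs a distance $M^{-1/\alpha}$ to change by one, $B$ is roughly the number of cubes of that side which the adversary can overwrite. Likewise, $S$ is the area of a wall of that thickness which it can overwrite.

We recall \emph{Itoh's rule} \cite{I,FT1}. Suppose that $d_w(\hf_i,f_i)\le t$ for all $i$ and $2t+\tau<1/2$. The representatives of $\hf_i$ modulo $1$ that lie within $t$ of $f_i$ differ by less than $1/2$ between nearest neighbours. Hence they can be found one after another, up to a common integer.

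Our minimax lower bounds come from the following two-point argument.

\begin{lemma}\label{lem:two}
Let $v\in\cH$ and $r_i=\dist(v_i,\frac12\Z)$. Suppose that $\frac1n\sum_i|\cos2\pi v_i|\ge\rho$, which holds in particular if $2\pi\|r\|_2\le\delta$. Then
\[
\Ed_p\ge\|r\|_p,\qquad \Eu_p\ge\min_{q\in\Z}\|v-q/2\|_p .
\]
\end{lemma}
\begin{proof}
Note that $|\cos2\pi v_i|=\cos2\pi r_i\ge1-(2\pi r_i)^2/2$. Let $z_i\in\{\pm1\}$ have the sign of $\cos2\pi v_i$. These data are admissible for both $f=v$ and $f=-v$. In the two losses, these functions are at distance $2\|r\|_p$ and $\min_q\|2v-q\|_p$. The triangle inequality finishes the proof.
\end{proof}

\section{Analysis of the trust-region relaxation}\label{sec:trs}
Let $L$ be the Laplacian of a graph on the $n$ samples, and let $\lambda\ge0$. The estimator of \cite{CT} is a solution $\hg$ of
\begin{equation}\label{eq:trs}
\min_{g\in\mathbb C^n,\ \|g\|_2=1}\ \lambda\ip g{Lg}-2\ip gz .
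\end{equation}
Their graph $G_k$ joins points that are at most $k$ grid steps apart in each coordinate. As $L$ is positive semidefinite and singular, the classical optimality conditions read as follows.

\begin{lemma}[\cite{So,Ha}]\label{lem:kkt}
A vector $\hg$ with $\|\hg\|_2=1$ solves \eqref{eq:trs} if and only if $(\lambda L+\mu I)\hg=z$ for some $\mu\ge0$. If $\mu>0$, the solution is unique.
\end{lemma}

Set $s=\lambda\ip h{Lh}$. On $G_k$, summing over the edges gives
\begin{equation}\label{eq:s}
s\le2\pi^2\lambda\big((2k+1)^d-1\big)(k^2d)^\alpha\tau^2 ,
\end{equation}
so $s=O(n^{-2\alpha/d})$ for fixed $k,\lambda,M$. Theorems 1 and 6 of \cite{CT} assume $\delta\le1$, together with a condition ensuring uniqueness, and establish
\begin{equation}\label{eq:old}
\ip h\hg\ge1-\frac{3\delta}2-\frac s2+\frac{\omega\lambda}2\ip z{Lz}.
\end{equation}
There $s$ is bounded as in \eqref{eq:s}, and $\omega$ is an explicit number with $0<\omega\le(1+\lambda\|L\|)^{-1}$.

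\subsection{The exact worst-case correlation}
For $a\in[0,\pi/2)$ define
\[
F_a(\theta)=\begin{cases}
2\sin(2\theta)\sin(\theta-a),& a\le\theta\le\frac\pi4+\frac a2,\\[2pt]
\cos^2a/\cos(\theta-a),& \frac\pi4+\frac a2\le\theta<\frac\pi2+a .
\end{cases}
\]
The branches agree where they meet. The logarithmic derivative of the first is $2\cot2\theta+\cot(\theta-a)\ge2\cot2\theta+\tan\theta=\cot\theta>0$. Thus $F_a$ is an increasing bijection onto $[0,\infty)$.

\begin{theorem}\label{thm:trs}
Let $0\le\delta<\sqrt2$ and $a=\arccos\rho$.
\begin{enumerate}
\item For every graph, every $\lambda\ge0$ and all $h,z$ with unimodular entries satisfying \eqref{eq:noise}, each solution of \eqref{eq:trs} obeys
\[
\ip h\hg\ge\cos F_a^{-1}(s).
\]
\item For every value of $(\delta,s)$, equality holds in some such instance.
\item On every grid, every estimator $g=g(y)$ with $\|g\|_2\le1$ has $\ip hg\le1-\delta^2/2$ for some admissible pair.
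\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:trs}
If in addition $s<\rho^2$, then $\hg$ is unique and
\[
\ip h\hg\ \ge\ \frac{\rho+\sqrt{\rho^2-s}}2\ \ge\ 1-\frac{\delta^2}2-\frac s{2\rho}.
\]
In particular, $\|\hg-h\|_2^2\le\delta^2+s/\rho$.
\end{corollary}

We first compare these statements with \eqref{eq:old}.
\begin{enumerate}
\item Without its last term, \eqref{eq:old} is valid on any graph \cite[Lemma 3]{CT}. By part 2, Theorem \ref{thm:trs} is therefore never weaker than that bound.
\item The last term does not close the gap. Indeed,
\[
\lambda\ip z{Lz}\le\big(\sqrt s+\delta\sqrt{\lambda\|L\|}\big)^2\le(1+\lambda\|L\|)(s+\delta^2),
\]
so the right side of \eqref{eq:old} never exceeds $1-\delta$.
\item By part 3 and \eqref{eq:s}, the estimator on $G_k$ is minimax, with the exact constant, as $n\to\infty$ with the other parameters fixed. As in \cite{CT}, this refers to $\hg$ before its entries are normalized. Normalizing at most doubles $\|\hg-h\|_2$ \cite[Proposition 3.3]{LYS}.
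\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:trs}]
\emph{Part 1.} Write $\ip h\hg=\cos\theta$ with $\theta\in[0,\pi]$. Pairing the equation of Lemma \ref{lem:kkt} with $\hg$ gives $\ip\hg z-\mu=\lambda\ip\hg{L\hg}\ge0$. Pairing it with $h$, and using Cauchy--Schwarz for the form $\lambda L$, gives
\begin{equation}\label{eq:key}
\rho\le\mu\cos\theta+\sqrt{s(\ip\hg z-\mu)} .
\end{equation}
We may assume $b:=\theta-a>0$. By the triangle inequality on the unit sphere, the angle between $\hg$ and $z$ is at least $b$. Hence $0\le\mu\le\ip\hg z\le\cos b$, so $b\le\pi/2$ and $\theta<\pi$.

Put $x=\cos b-\mu\in[0,\cos b]$. Since $\rho=\cos(\theta-b)$, \eqref{eq:key} yields
\[
\sin\theta\sin b+x\cos\theta\le\sqrt{sx}.
\]
This forces $x>0$, so that $b<\pi/2$ and
\[
\sqrt s\ge x^{-1/2}\sin\theta\sin b+x^{1/2}\cos\theta .
\]
If $\theta+b\le\pi/2$, the AM--GM inequality gives $s\ge2\sin2\theta\sin b$. Otherwise $\cos(\theta+b)\le0$, so $x\cos\theta\le\sin\theta\sin b$ for all $x\in(0,\cos b]$. The right side is then nonincreasing on that interval, and its value at $x=\cos b$ gives $s\ge\cos^2a/\cos b$. In both cases $s\ge F_a(\theta)$.

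\emph{Part 2.} Take two vertices joined by an edge, and write $v(t)=(e^{\iota t},e^{-\iota t})$. Then $\ip{v(t)}{v(t')}=\cos(t-t')$ and $Lv(t)=2\sin t\,(\iota,-\iota)$. For $s=0$, use $\lambda=0$, $h=v(a)$ and $z=v(0)$. For $s>0$, let $\theta=F_a^{-1}(s)$, $b=\theta-a$ and $\psi=\min\{\theta,\pi/2-b\}$. Set
\[
h=v(\psi+\theta),\quad z=v(\psi+b),\quad \lambda=\frac{\sin b}{\sin2\psi},\quad \mu=\frac{\cos(\psi+b)}{\cos\psi}\ge0 .
\]
Then $(\mu+2\lambda)\sin\psi=\sin(\psi+b)$, so $\hg=v(\psi)$ is a solution by Lemma \ref{lem:kkt}. Moreover $\ip hz=\rho$, $\ip h\hg=\cos\theta$, and $\lambda\ip h{Lh}=2\lambda\sin^2(\psi+\theta)=F_a(\theta)$.

\emph{Part 3.} The data $y=0$ are admissible for both constants $f=\pm a/2\pi$. The two correlations have average $\rho\ip{\mathbf 1}g\le\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trs}]
By \eqref{eq:key}, $\mu\cos\theta\ge\rho-\sqrt s>0$. Thus $\mu\in(0,1]$ and $\hg$ is unique. Let $t=\sqrt{1-\mu}$ and $c_0=(\rho+\sqrt{\rho^2-s})/2$, so that $4c_0(\rho-c_0)=s$. By \eqref{eq:key} again,
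\[
\mu(\cos\theta-c_0)\ge\rho-t\sqrt s-c_0(1-t^2)=\big(t\sqrt{c_0}-\sqrt{\rho-c_0}\big)^2\ge0 .
\]
Finally, $\sqrt{\rho^2-s}\ge\rho-s/\rho$.
\end{proof}

\subsection{A uniform error bound}
By part 3 of Theorem \ref{thm:trs}, no method has a better worst-case correlation than the raw data. In the uniform norm there is a real gain. The proof also allows random noise in addition to the adversary, so we consider two cases.
\begin{enumerate}
\item[(A)] The data satisfy \eqref{eq:noise} with $\delta>0$. Put $\chi=1$ and $\bar\delta=\delta$.
\item[(B)] We have $\|z-z^0\|_2\le\delta$, where the $z^0_i$ are independent and unimodular, with $\mathbb Ez^0=\chi h$ for some $\chi\in(0,1]$. The vector $z$ may depend arbitrarily on $z^0$. Put $\bar\delta=(\delta+\sqrt{(\log n)/n})/\chi$.
\end{enumerate}
Case (B) contains both random models of \cite{CT}. For Gaussian noise $\chi=e^{-2\pi^2\sigma^2}$, and for Bernoulli-uniform noise $\chi$ is the probability that a sample is clean.

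\begin{theorem}\label{thm:trsinf}
Let $d\le3$ and $f\in\cH$. Solve \eqref{eq:trs} on $G_1$ with $\lambda=\chi m^2(\bar\delta/M)^{4/(2\alpha+d)}$, and put $\hf_i=\arg(\hg_i)/2\pi$. Then
\[
\max_id_w(\hf_i,f_i)\lesssim\bar\delta+(\bar\delta^2M^{d/\alpha})^{\frac\alpha{2\alpha+d}} .
\]
This holds always in case (A), and with probability at least $1-4/n$ in case (B).
\end{theorem}

In case (A), this matches the lower bound of Theorem \ref{thm:rates} when $\delta\sqrt n\ge\tau$. For smaller $\delta$, the choice $\lambda=0$ matches it. In case (B), fixed $\chi$ and $M$ give the rate $((\log n)/n)^{\alpha/(2\alpha+d)}$, even against an adversary with $\delta\lesssim\sqrt{(\log n)/n}$.

The proof uses $K_\gamma=(I+\gamma L)^{-1}=\int_0^\infty e^{-t}e^{-\gamma tL}\,dt$. Like $e^{-tL}$, this matrix is symmetric and stochastic.

\begin{lemma}\label{lem:kernel}
On $G_1$ with $d\le3$, for all $i$ and $\gamma>0$,
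\[
\Big(\sum_j(K_\gamma)_{ij}^2\Big)^{1/2}\lesssim n^{-1/2}+\gamma^{-d/4},\qquad
\sum_j(K_\gamma)_{ij}|x_j-x_i|^2\lesssim\frac\gamma{m^2}.
\]
\end{lemma}
\begin{proof}
For the first bound we follow Nash's argument \cite{N}. The Laplacian $L_0$ of the nearest neighbour grid satisfies $L_0\preceq L$. It has an orthonormal basis of cosine eigenvectors, indexed by $\xi\in\{0,\dots,m-1\}^d$. Their entries are bounded by $2^{d/2}$, and their eigenvalues are $\sum_l4\sin^2(\pi\xi_l/2m)\ge4|\xi|^2/m^2$. So at most $nr^{d/2}$ eigenvalues lie in $(0,r]$. For $w$ of mean zero and all $r>0$, it follows that
\[
\|w\|_2^2\le r^{-1}\ip w{Lw}+2^dnr^{d/2}\|w\|_1^2 .
\]
Apply this to $w_j=n(e^{-tL})_{ij}-1$, which has $\|w\|_1\le2$. The function $u(t)=\sum_j((e^{-tL})_{ij}-1/n)^2$ then satisfies $u\le-u'/(2r)+2^{d+2}r^{d/2}$. Choosing $r$ so that the last term is $u/2$ gives $u'\le-cu^{1+2/d}$, whence $u(t)\lesssim t^{-d/2}$. The first bound follows from Minkowski's inequality, because $\int_0^\infty e^{-t}t^{-d/4}dt<\infty$ for $d\le3$.

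For the second bound, let $\psi_j=|x_j-x_i|^2$. Then
\[
-(L\psi)_j=\sum_{l\sim j}|x_l-x_j|^2+2(x_j-x_i)\cdot\sum_{l\sim j}(x_l-x_j).
\]
A coordinate of the last sum is nonzero only if that coordinate of $x_j$ is $0$ or $1$, and then it points into the cube. Hence the scalar product is nonpositive and $-(L\psi)_j\le d3^d(m-1)^{-2}$. Now use $K_\gamma\psi=\psi-\gamma K_\gamma L\psi$ and $\psi_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trsinf}]
Let $b=(\bar\delta/M)^{2/(2\alpha+d)}$, $\gamma_1=\lambda/(2\chi)=m^2b^2/2$ and $w=z/\chi-h$. Let $\kappa$ be the largest Euclidean norm of a row of $K_{\gamma_1}$. Lemma \ref{lem:kernel} gives $\kappa\sqrt n\lesssim1+b^{-d/2}$.

By Cauchy--Schwarz, $\|K_{\gamma_1}e\|_\infty\le\kappa\sqrt n\,\delta$ whenever $\|e\|_2\le\delta$. In case (B), Hoeffding's inequality bounds the real and imaginary parts of all entries of $K_{\gamma_1}(z^0-\chi h)$ by $2\kappa\sqrt{\log n}$, with probability at least $1-4/n$. In both cases we get $\|K_{\gamma_1}w\|_\infty\lesssim\bar\delta(1+b^{-d/2})$.

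The same bound holds simultaneously for all $\gamma\ge\gamma_1$, since
\[
K_\gamma=\Big[\frac{\gamma_1}\gamma I+\Big(1-\frac{\gamma_1}\gamma\Big)K_\gamma\Big]K_{\gamma_1}
\]
and the bracket is stochastic. For $\gamma\le4\gamma_1$, Lemma \ref{lem:kernel} and Jensen's inequality give $\|K_\gamma h-h\|_\infty\lesssim Mb^\alpha$. Therefore
\[
\|K_\gamma z/\chi-h\|_\infty\le E:=C\Big(\bar\delta+(\bar\delta^2M^{d/\alpha})^{\frac\alpha{2\alpha+d}}\Big)\qquad(\gamma_1\le\gamma\le4\gamma_1).
\]
We may assume $E\le1/4$. The vector $(\lambda L+\mu I)^{-1}z=\mu^{-1}K_{\lambda/\mu}z$ then has norm at least $3/2$ at $\mu=\chi/2$, and at most $5/8$ at $\mu=2\chi$. At some intermediate $\mu$ it has norm one, and by Lemma \ref{lem:kkt} it is the unique solution. Thus $\hg$ is a positive multiple of a vector within $E$ of $h$ in each entry. This gives $2\pi d_w(\hf_i,f_i)\le\arcsin E$.
\end{proof}

\section{The exact uniform error under arbitrary bounded noise}\label{sec:exact}
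Write $t_+=\max\{t,0\}$. For $t\in[0,1/4]$, define $\Delta(t)\ge0$ by
\[
1-\frac{\Delta(t)^2}2=\frac1n\sum_j\cos\big(2\pi(t-M|x_j|^\alpha)_+\big).
\]
The function $\Delta$ is continuous and strictly increasing, with $\Delta(0)=0$.

\begin{theorem}\label{thm:exact}
Let $d,m,\alpha,M$ be arbitrary, and let $\delta=\Delta(t)$ with $0<t<1/4$. Then $\Ed_\infty=t$, and an optimal estimator is
\[
\hf_i=\frac1{2\pi}\arg\sum_j\sin\big(2\pi(t-M|x_j-x_i|^\alpha)_+\big)\,z_j .
\]
If $2t+\tau<1/2$, then also $\Eu_\infty=t$. If $\delta\ge\Delta(1/4)$, then $\Ed_\infty\ge1/4$.
\end{theorem}

\begin{proof}
All the lower bounds follow from Lemma \ref{lem:two} with $v(x)=(t-M|x|^\alpha)_+$, where $t=1/4$ for the last claim.

For the upper bound, fix $i$ and rotate $h$ and $z$ so that $h_i=1$. Put
\[
T=2\pi t,\qquad u_j=2\pi(t-M|x_j-x_i|^\alpha)_+,\qquad W=\sum_jz_j\sin u_j .
\]
In each coordinate, list the $m$ grid values by their distance from the corresponding coordinate of $x_i$. The value in position $l=0,\dots,m-1$ is at distance at most $l/(m-1)$. Hence there is a permutation $\sigma$ with $|x_{\sigma(j)}-x_i|\le|x_j|$ for all $j$. It follows that $\sum_j\cos u_j\le n\rho$.

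Let $\zeta=e^{\iota\psi}$ with $|\psi|\le\pi/2-T$. If $u_j>0$, then $|\arg h_j|\le T-u_j$, so $\re(\bar\zeta h_j)\ge\cos(\pi/2-u_j)=\sin u_j$. Consequently
\begin{equation}\label{eq:cert}
|h_j-\zeta\sin u_j|^2\le1-2\sin^2u_j+\sin^2u_j=\cos^2u_j .
\end{equation}
This also holds if $u_j=0$. Since $|z_j|=1$, we obtain
\[
n\rho\le\sum_j\re(\bar h_jz_j)\le\re(\bar\zeta W)+\sum_j|h_j-\zeta\sin u_j|\le\re(\bar\zeta W)+n\rho .
\]
Thus $\re(\bar\zeta W)\ge0$.

For $\zeta=1$ and $j=i$, inequality \eqref{eq:cert} is strict, because $1-\sin T<\cos T$. So $\re W>0$. The choices $\psi=\pm(\pi/2-T)$ now give $|\arg W|\le T$, that is, $d_w(\hf_i,f_i)\le t$. Itoh's rule gives the statement about unwrapping.
\end{proof}

\section{H\"older constrained least-squares and main algorithm}\label{sec:alg}
With stronger noise, some samples cannot be denoised, and Itoh's rule can spread their errors over the whole grid. We therefore fit the real-valued function directly, by minimizing $\|e^{2\pi\iota f}-z\|_2$ over $\cH$. The objective is not convex, but it is separable, and the constraints involve only differences. After discretization, such problems reduce to a minimum cut by a known construction \cite{P,HN,Ish}.

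\begin{algo}\label{alg:main}
The input is $y,\alpha,M$ and a tolerance $\varepsilon\in(0,1]$.
\begin{enumerate}
\item Set $J=\lceil4\pi/\varepsilon\rceil$, $Q=\lceil J(1+M\sqrt d)\rceil$ and $c_{ij}=\lceil JM|x_i-x_j|^\alpha\rceil$.
\item Minimize $\sum_i|e^{2\pi\iota l_i/J}-z_i|^2$ over $l\in\{-Q,\dots,Q\}^n$, subject to $l_i-l_j\le c_{ij}$ for all $i,j$.
\item Output $\hf(x)=\min_j\{l_j/J+M|x-x_j|^\alpha\}$, and put $\hh_i=e^{2\pi\iota\hf_i}$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop:alg}
Step 2 is solved by one minimum cut in a network with $2nQ+2$ nodes. For every admissible pair, $\hf\in\cH$ and $\|\hh-z\|_2\le\delta+\varepsilon$.
\end{proposition}
\begin{proof}
Use the binary variables $X_{i,t}=\mathbf 1\{l_i\ge t\}$ for $-Q<t\le Q$. The objective is affine in them. The constraints become $X_{i,t}\le X_{i,t-1}$ and $X_{i,t}\le X_{j,t-c_{ij}}$, imposed whenever both variables exist. Minimizing an affine function of binary variables under constraints of the form $X\le X'$ is the closure problem. It is solved by one minimum cut, with a node for each variable, a source and a sink \cite{P}.

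Shift $f$ by an integer so that $f(0)\in[0,1)$. Then $(\lfloor Jf_i\rfloor)_i$ is feasible, so the minimizer satisfies $\|e^{2\pi\iota l/J}-z\|_2\le\delta+2\pi/J$. The output is a minimum of members of $\cH$, so it lies in $\cH$. The constraints give $(l_i-1)/J\le\hf_i\le l_i/J$, which adds at most $2\pi/J$ to the residual.
\end{proof}

\section{Minimax analysis for the arbitrary bounded noise model}\label{sec:rates}
Throughout this section, $0<\delta\le1$ and $1\le p\le\infty$. Define
\[
t_*=\min\Big\{1,\ \delta\sqrt n,\ \delta+B^{\frac\alpha{2\alpha+d}}\Big\},\qquad
D_p=\begin{cases}\delta,&p\le2,\\ \delta^{2/p}t_*^{1-2/p},&p\ge2.\end{cases}
\]
Let $p_*=d/(d-1)$, with $p_*=\infty$ if $d=1$. Let $\beta=\min\{1,S/M\}$, and for $d\ge2$ define
\[
U_p=\begin{cases}\min\{M,\ S,\ S^{p_*/p}\},&p\le p_*,\\[2pt] M\beta^{\frac{\alpha+d/p}{\alpha+d-1}},&p\ge p_*.\end{cases}
\]

\begin{theorem}\label{thm:rates}
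In every dimension, $\Ed_p\asymp D_p$. If $d\ge2$ and $\tau\le1/4$, then
\[
\Eu_p\asymp\begin{cases}D_p,&B\le1,\\ D_p+U_p,&B\ge1.\end{cases}
\]
Algorithm \ref{alg:main} with any $\varepsilon\le\delta$ attains these bounds for all $p$ at once.
\end{theorem}

In one dimension the transition is abrupt. It occurs at
\[
B_c=2\pi\int_0^{1/2}w^{1/\alpha}\cos(\pi w)\,dw\ \le\ 1-\frac2\pi ,
\]
where equality holds for $\alpha=1$.

\begin{theorem}\label{thm:line}
Let $d=1$, $\tau\le1/4$ and $0<\eta<1$.
\begin{enumerate}
\item If $B\le B_c-3\tau^{1/\alpha}-\eta$, then $D_p\lesssim\Eu_p\lesssim\eta^{-1/2}D_p$.
\item If $B\ge B_c+2\tau^{1/\alpha}$, then $\Eu_p\asymp\min\{M,B\}$.
\end{enumerate}
Algorithm \ref{alg:main} with any $\varepsilon\le\eta\delta/3$ attains the upper bounds.
\end{theorem}

\begin{remark}
Some bound on $\tau$ is necessary for unwrapping. If $\tau\ge1/2$, every vector in $\{0,1/2\}^n$ is the restriction of a member of $\cH$. Lemma \ref{lem:two} then gives $\Eu_p\gtrsim1$ even without noise.
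\end{remark}

\begin{remark}
For $\tau\le1/4$ and fixed $\eta$, the rates are attained in time polynomial in $n$. Indeed $M\le m$, and the single tolerance $\varepsilon=\eta/(12\sqrt n)$ serves for all $\delta\ge1/(4\sqrt n)$. For smaller $\delta$ we have $d_w(y_i,f_i)\le1/16$, so Itoh's rule unwraps the raw data. Projecting the result onto the polyhedron $\{v:|v_i-v_j|\le M|x_i-x_j|^\alpha\}$, which is a convex quadratic program, gives a vector within $\delta/4$ of an integer shift of $f$ in $\|\cdot\|_2$. Its entries are within $1/16$ of that shift, and Lemma \ref{lem:frac} below bounds its error by $CD_p$.
\end{remark}

\subsection{Upper bounds}
In the next two lemmas, $u\in\cH(2M)$, $r_i=\dist(u_i,\Z)$ and $\|r\|_2\le\delta$. We will apply them to $u=\hf-f$.

\begin{lemma}\label{lem:frac}
We have $\|r\|_p\lesssim D_p$.
\end{lemma}
\begin{proof}
Let $t=\|r\|_\infty$. Within distance $(t/4M)^{1/\alpha}$ of a maximizer, $r\ge t/2$. By \eqref{eq:vol},
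\begin{equation}\label{eq:bump}
\delta^2\gtrsim t^2\min\{1,(t/M)^{d/\alpha}\}.
\end{equation}
Together with $t\le\min\{1/2,\delta\sqrt n\}$, this gives $t\lesssim t_*$. Now use $\|r\|_p\le\|r\|_2$ for $p\le2$, and $\|r\|_p\le\|r\|_2^{2/p}t^{1-2/p}$ for $p\ge2$.
\end{proof}

To control the integer part of $u$, we use the following consequence of the isoperimetric inequality of Bollob\'as and Leader \cite{BL}. \emph{If $A$ is a set of grid points with $0<|A|\le n/2$, then at least $|A|^{1-1/d}$ nearest neighbour edges join $A$ to its complement.}

\begin{lemma}\label{lem:int}
Let $\tau\le1/4$. There are $q\in\Z$ and a vector $N$ of nonnegative integers such that
\[
|u_i-q|\le7r_i+2N_i\ \text{ for all }i,\qquad \|N\|_{p_*}\lesssim\min\{M,S\}.
\]
Moreover, $N\ne0$ implies $B\gtrsim1$. If $d\ge2$, then $\|N\|_p\lesssim U_p$.
\end{lemma}
\begin{proof}
For $j\in\Z$, let
\[
A_j=\{i:u_i\le j+\tfrac18\},\qquad A'_j=\{i:u_i\ge j+\tfrac78\},
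\]
and let the layer $W_j$ consist of the remaining points. The layers are disjoint and $r>1/8$ on them. Hence $\sum_j\nu(W_j)\le64\delta^2$.

\emph{Step 1: each layer is thick.} Suppose that $A_j$ and $A'_j$ are nonempty, and let $\Lambda$ be their distance in the nearest neighbour graph. Then $3/4\le2\tau\Lambda^\alpha$. So $\Lambda\ge2$, and $\Lambda-1\ge\Lambda/2\gtrsim mM^{-1/\alpha}$.

For $1\le l<\Lambda$, the set of points at distance less than $l$ from $A_j$ contains $A_j$ and misses $A'_j$. Thus at least $\min\{|A_j|,|A'_j|\}^{1-1/d}$ edges leave it. They end at points at distance exactly $l$, which lie in $W_j$ and have degree at most $2d$. Summing over $l$ and dividing by $n$ gives
\begin{equation}\label{eq:layer}
\nu(W_j)\gtrsim M^{-1/\alpha}\min\{\nu(A_j),\nu(A'_j)\}^{1-1/d}.
\end{equation}

\emph{Step 2: summing the layers.} Let $q$ be the least integer with $|A_q|\ge|A'_q|$, and shift $u$ so that $q=0$. The smaller of the two sets is then $A'_j$ for $j\ge0$, and $A_j$ for $j<0$. Put
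\[
N=\sum_{j\ge0}\mathbf 1_{A'_j}+\sum_{j<0}\mathbf 1_{A_j},\qquad\text{so that}\quad N_i=\lfloor|u_i|+1/8\rfloor .
\]
If $N_i=0$, then $|u_i|<7/8$ and so $|u_i|\le7r_i$. Otherwise $|u_i|\le2N_i$. A nonempty set $A$ has $\|\mathbf 1_A\|_{p_*}=\nu(A)^{1-1/d}$. Therefore \eqref{eq:layer} and the triangle inequality give $\|N\|_{p_*}\lesssim M^{1/\alpha}\delta^2=S$.

\emph{Step 3: the largest value.} Suppose that $T=\|N\|_\infty\ge1$, attained at $i$. If $u_i>0$, then $A'_0$ is nonempty, and hence so is $A_0$. If $u_i<0$, the same holds for $A_{-1}$ and $A'_{-1}$. Either way, $u$ varies by at least $T-1/4$, so $1\le T\lesssim M$. This completes the bound on $\|N\|_{p_*}$. Also, some layer is nonempty by Step 1, so $\|r\|_\infty>1/8$. As $M\gtrsim1$, \eqref{eq:bump} yields $B\gtrsim1$.

Now let $d\ge2$. We claim that
\begin{equation}\label{eq:height}
T(T/M)^{(d-1)/\alpha}\lesssim S .
\end{equation}
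For $T=1$ this says $B\gtrsim1$. For $T\ge2$, we have $N\ge\lfloor T/2\rfloor\ge T/3$ within distance $(T/4M)^{1/\alpha}$ of $x_i$. By \eqref{eq:vol} and $T\lesssim M$, the left side of \eqref{eq:height} is then $\lesssim\|N\|_{p_*}$, which proves the claim. Consequently $T\lesssim M\beta^{\alpha/(\alpha+d-1)}$.

\emph{Step 4: interpolation.} For $p\ge p_*$,
\[
\|N\|_p\le\|N\|_{p_*}^{p_*/p}\,T^{1-p_*/p}\lesssim(M\beta)^{p_*/p}\big(M\beta^{\frac\alpha{\alpha+d-1}}\big)^{1-p_*/p}=U_p .
\]
For $p\le p_*$ we have $\|N\|_p\le\|N\|_{p_*}$. Since $N$ has integer entries, also $\|N\|_p^p\le\|N\|_{p_*}^{p_*}$. Together these give $\|N\|_p\lesssim U_p$.
\end{proof}

\subsection{Lower bounds}
\begin{lemma}\label{lem:lowD}
We have $\Ed_p\gtrsim D_p$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:two}, $\Ed_p\ge\|v\|_p$ for every $v\in\cH$ with $0\le v\le1/4$ and $\|v\|_2=\delta/2\pi$. A constant $v$ settles the case $p\le2$.

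For $p\ge2$, take $v(x)=\min\{1/4,(T-M|x|^\alpha)_+\}$, with $T$ chosen by continuity so that $\|v\|_2=\delta/2\pi$. Let $t=\min\{T,1/4\}$ and $V=\nu\{j:M|x_j|^\alpha\le T\}$. We have $v\ge t/2$ wherever $M|x_j|^\alpha\le T/2$, and by \eqref{eq:vol} this set has measure $\asymp V$. Hence $\delta\asymp t\sqrt V$ and
\[
\|v\|_p\asymp tV^{1/p}\asymp\delta^{2/p}t^{1-2/p}.
\]
It remains to check that $t\gtrsim t_*$. This is clear if $t=1/4$. Otherwise $t=T$, and it follows from $\delta\lesssim t$ and $\delta^2\lesssim t^2\max\{(t/M)^{d/\alpha},1/n\}$.
\end{proof}

The worst case for unwrapping is a stepped pyramid, on which the adversary pays only for the slopes.

\begin{lemma}\label{lem:pyr}
Let $\tau\le1$. There is a constant $c_1>0$ with the following property. If an integer $T\ge1$ and a number $0<R\le1/4$ satisfy $T\le MR^\alpha$ and $TR^{d-1}\le c_1S$, then $\Eu_p\gtrsim TR^{d/p}$.
\end{lemma}
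\begin{proof}
Put $\ell=M^{-1/\alpha}$, so that $1\le T\le(R/\ell)^\alpha\le R/\ell$. The intervals $I_j=R+jR/T+[0,\ell]$, for $0\le j<T$, lie in $[R,2R]$ and have disjoint interiors. Let $\phi$ be the continuous function that starts at $\phi(0)=T/2$, decreases linearly by $1/2$ on each $I_j$, and is constant between them and beyond them. Set $v(x)=\phi(|x|_\infty)$, where $|x|_\infty$ is the largest coordinate of $x$.

On an interval of length $w\le\ell$, $\phi$ changes by at most $w/(2\ell)\le Mw^\alpha$. On an interval of length $w\ge\ell$, it changes by at most
\[
\tfrac12+\tfrac T2\min\{1,w/R\}\le\tfrac12Mw^\alpha+\tfrac12MR^\alpha(w/R)^\alpha=Mw^\alpha .
\]
Thus $v\in\cH$.

Since $R\ge\ell\ge1/(m-1)$, the grid points with $|x_i|_\infty\in I_j$ have measure $\lesssim\ell R^{d-1}$. Outside these $T$ shells, $v_i\in\frac12\Z$. So the vector $r$ of Lemma \ref{lem:two} has $\|r\|_2^2\lesssim T\ell R^{d-1}\le c_1\delta^2$, and that lemma applies if $c_1$ is small. Finally, $v=T/2$ on a set of measure $\gtrsim R^d$, and $v=0$ on a set of measure at least $1/2$. For any $q$, we have $|v-q/2|\ge T/4$ on one of these two sets.
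\end{proof}

\subsection{Proofs of the minimax theorems}
\begin{proof}[Proof of Theorem \ref{thm:rates}]
Let $u=\hf-f$. By Proposition \ref{prop:alg}, $u\in\cH(2M)$ and $4\|r\|_2\le\|\hh-h\|_2\le3\delta$. Lemmas \ref{lem:frac} and \ref{lem:lowD} therefore prove the claim on denoising.

Let $d\ge2$ and $\tau\le1/4$. We first note that
\begin{equation}\label{eq:bridge}
U_p\lesssim D_p\quad\text{whenever }B\asymp1 .
\end{equation}
Indeed, substituting $S=BM^{-(d-1)/\alpha}$ in either formula for $U_p$ gives $U_p\lesssim M^{-d/(\alpha p)}\asymp\delta^{2/p}$. Also $\delta^2n\ge B$, because $\tau\le1$. So $t_*\asymp1$ and $\delta^{2/p}\lesssim D_p$.

Lemmas \ref{lem:frac} and \ref{lem:int} bound the unwrapping error by $C(D_p+U_p)$, and by $CD_p$ if $B$ is below a small constant. With \eqref{eq:bridge}, this proves the upper bound.

For the lower bound, let $c_2=\min\{1/4,c_1\}$. By Lemma \ref{lem:lowD} and \eqref{eq:bridge}, it suffices to prove $\Eu_p\gtrsim U_p$ when $B\ge c_2^{-d}$. Note that $M\ge B^{\alpha/d}$, since $\delta\le1$. Choose $(T_0,R_0)$ from the following table.
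\[
\begin{array}{l|c|c|c}
&T_0&R_0&MR_0^\alpha\\\hline
p\ge p_*&MR_0^\alpha&\beta^{1/(\alpha+d-1)}&\min\{M,B^{\alpha/(\alpha+d-1)}\}\\
p<p_*,\ S\le1&1&S^{1/(d-1)}&B^{\alpha/(d-1)}\\
p<p_*,\ S>1&\min\{M,S\}&1&M
\end{array}
\]
In each row $R_0\le1$, and
\[
1\le T_0\le MR_0^\alpha,\qquad T_0R_0^{d-1}\le S,\qquad T_0R_0^{d/p}=U_p,\qquad MR_0^\alpha\ge B^{\alpha/d}\ge c_2^{-\alpha}.
\]
Hence Lemma \ref{lem:pyr} applies with $R=c_2R_0$ and $T=\max\{1,\lfloor c_2^\alpha T_0\rfloor\}$. It gives $\Eu_p\gtrsim U_p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Here $S=B$ and $\tau^{1/\alpha}n\delta^2=B+\delta^2\tau^{1/\alpha}$. For $u\in\R^n$, define
\[
\Phi(u)=\tau^{1/\alpha}\sum_i(2-2|\cos\pi u_i|),\qquad P(w)=\#\{i:|u_i-\tfrac12|<w\}.
\]
For $u_i\in[0,1]$ we have $2-2|\cos\pi u_i|=\int_{|u_i-1/2|}^{1/2}2\pi\cos(\pi w)\,dw$. Hence
\begin{equation}\label{eq:cake}
\Phi(u)\ge\tau^{1/\alpha}\int_0^{1/2}P(w)\,2\pi\cos(\pi w)\,dw,
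\end{equation}
with equality if $u\in[0,1]^n$.

\emph{Part 1.} The lower bound is Lemma \ref{lem:lowD}. For the upper bound, let $u=\hf-f$. Since
\[
|\hh_i-z_i|^2+|h_i-z_i|^2\ge4-2|\hh_i+h_i|=4-4|\cos\pi u_i|,
\]
Proposition \ref{prop:alg} and $\varepsilon\le\eta\delta/3$ give
\begin{equation}\label{eq:budget}
\Phi(u)\le(1+\eta/2)(B+\tau^{1/\alpha})\le B_c-2\tau^{1/\alpha}-\eta/2 .
\end{equation}
Let $\zeta=\sqrt\eta/4$. Shift $u$ by an integer so that $-1+\zeta<\min_iu_i\le\zeta$; this does not change $\Phi$.

Suppose that $\max_iu_i\ge1-\zeta$. For $0<w\le1/2-\zeta$, take a closest pair of indices $i,j$ with $u_i\le1/2-w$ and $u_j\ge1/2+w$. Then $2w\le2\tau|i-j|^\alpha$, and all indices strictly between them are counted by $P(w)$. So $P(w)\ge(w/\tau)^{1/\alpha}-1$. By \eqref{eq:cake},
\[
\Phi(u)\ge B_c-2\tau^{1/\alpha}-\int_{1/2-\zeta}^{1/2}\pi\cos(\pi w)\,dw\ge B_c-2\tau^{1/\alpha}-\frac{\pi^2\eta}{32},
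\]
which contradicts \eqref{eq:budget}. Thus $|u_i|<1-\zeta$ for all $i$, and so $|u_i|\le\dist(u_i,\Z)/\zeta$. Lemma \ref{lem:frac} completes the proof of this part.

\emph{Part 2.} Now $B\gtrsim1$ and $M\ge B^\alpha\gtrsim1$, while $D_p\le1$. The upper bound therefore follows from Lemmas \ref{lem:frac} and \ref{lem:int}.

If $T=\lfloor\min\{c_1B,M/4\}\rfloor\ge1$, the lower bound follows from Lemma \ref{lem:pyr} with $R=1/4$. Otherwise $\min\{M,B\}\lesssim1$, and it suffices to show that $\Eu_p\gtrsim1$. If $M\le1$, then $\delta^2\ge B_c$ and Lemma \ref{lem:lowD} shows this. If $M>1$, let $u$ be the function
\[
\tfrac12+M\operatorname{sign}(2x-1)|2x-1|^\alpha
\]
with its values truncated to $[0,1]$, and let $v=u/2$. Concavity of $t\mapsto t^\alpha$ shows that $v\in\cH$. Also $P(w)\le(w/\tau)^{1/\alpha}+1$, so the equality case of \eqref{eq:cake} gives
\[
\Phi(u)\le B_c+2\tau^{1/\alpha}\le B\le\tau^{1/\alpha}n\delta^2 .
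\]
This is the hypothesis of Lemma \ref{lem:two}. Since $v=0$ on $[0,1/4]$ and $v=1/2$ on $[3/4,1]$, that lemma yields $\Eu_p\gtrsim1$.
\end{proof}

\section{Related work}\label{sec:related}
\subsection{Function recovery from modulo samples}
The model \eqref{eq:noise} and the estimator \eqref{eq:trs} are due to Cucuringu and Tyagi \cite{CT}. They observed themselves that their correlation bound is weaker than the one satisfied by the raw data. Tyagi \cite{T} later showed that \eqref{eq:trs} reduces the $\ell_2$ error under Gaussian noise of small variance, on general graphs.

Fanuel and Tyagi obtained optimal uniform rates under Gaussian noise, using nearest neighbours \cite{FT1} and local polynomials \cite{FT2}. So in case (B) of Theorem \ref{thm:trsinf} the rate itself is known. The additions are that \eqref{eq:trs} attains it and that an adversary is allowed.

The deterministic results of \cite{FT1}, on unwrapping and on the tightness of a semidefinite relaxation, need a small error at every sample. Condition \eqref{eq:noise} guarantees this only if $\delta\lesssim n^{-1/2}$. Theorems \ref{thm:rates} and \ref{thm:line} allow $\delta$ up to $1$, where a constant fraction of the samples may be arbitrary.

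\subsection{Optimal recovery}
Lower bounds from two indistinguishable signals, and upper bounds from estimators consistent with the data, are standard in optimal recovery \cite{MR}. For real-valued observations, the optimal kernel on a H\"older class is proportional to $(t-M|x|^\alpha)_+$; see Korostelev \cite{K} and Donoho \cite{D}. Theorem \ref{thm:exact} is a nonlinear counterpart on the circle, where one takes the sine of this kernel. The estimate \eqref{eq:layer} is modelled on the Modica--Mortola bound for the cost of a phase boundary \cite{MM}. Its summation over levels follows the classical derivation of the Sobolev inequality from isoperimetry.

\subsection{Phase unwrapping}
Graph cuts are an established tool for unwrapping \cite{BV}. Ishikawa's construction \cite{Ish} was applied to multichannel unwrapping in \cite{FSTP}, and a convex formulation that is robust to noise is given in \cite{GJ}. We claim no novelty for the reduction in Proposition \ref{prop:alg}. The new statement is that, with H\"older constraints, the resulting estimator is minimax optimal up to constants against arbitrary bounded noise.

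\section{Concluding remarks and future work}\label{sec:concl}
We obtained the optimal form of the correlation bound for the trust-region estimator, and matching upper and lower bounds for denoising and unwrapping in the same noise model. Some questions remain open.
\begin{itemize}
\item The extremal examples in part 2 of Theorem \ref{thm:trs} use a single edge. On $G_k$, the bound is shown to be sharp only up to the term $s/(2\rho)$.
\item The proof of Theorem \ref{thm:trsinf} needs $d\le3$. In higher dimensions our optimal uniform bounds use the other two estimators.
\item We do not know the sharp constants in Theorem \ref{thm:rates}, or the precise behaviour in the transition window of Theorem \ref{thm:line}.
\item For smoothness above one, the constraints involve more than two samples, and the minimum cut reduction no longer applies.
\end{itemize}

\end{document}
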